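\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vd}{\boldsymbol{d}}
\newcommand{\vl}{\boldsymbol{l}}
\newcommand{\vo}{\boldsymbol{o}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Limits of Learning the Generator Matrix:\\ A Sharp Distortion Bound for Lattice Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
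\maketitle

\begin{abstract}
Learned lattice quantizers, such as those of the OLALa scheme for federated learning, train a generator matrix by differentiating the distortion with the integer indices held fixed. We ask how much the choice of this matrix can gain over scalar quantization when the budget for the indices is prescribed. Our main result is a sharp inequality. For every lattice and every basis, the mean squared quantization error is at least $\frac1{12}\sum_i\Delta_i^2$, where $\Delta_i$ is the distance from the $i$th basis vector to the span of the others. Equality holds exactly for orthogonal bases. It follows that dithered scalar quantization is optimal among dithered lattice quantizers, in every dimension, in two settings. The first has inputs in a ball, no overloading, and prescribed index ranges. The second has any white input, any encoder, and prescribed second moments of the dithered indices. For white Gaussian inputs and an overloaded codebook indexed by the integer points of a fixed ball, we show that the global minimum over generator matrices stays $1.53$ dB above Shannon's bound as the dimension and then the rate grow. Finally, for Gaussian inputs in fixed dimension and at high rate, an arbitrary encoder with a square linear decoder and separately entropy-coded indices can beat classical transform coding if and only if the input is not white. These limits do not cover schemes that rebuild a jointly coded index set as the matrix changes.
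\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) requires its users to send large model updates over rate-limited links. Dithered lattice quantizers suit this task. When they are not overloaded, their error is unbiased and independent of the update, and it enters the convergence bound only through its second moment \cite{uveqfed}. At equal point density, a good high-dimensional lattice has a second moment smaller than that of the cubic lattice by a factor approaching $\pi e/6$, or $1.53$ dB \cite{zf}. This is the space-filling gain.

A lattice is specified by a small generator matrix, which invites learning it. This has been done for the normalized second moment \cite{apa}, for image compression \cite{zw}, and, by Lang, Simhi and Shlezinger, for each user and round of FL \cite{olala}. Their scheme, OLALa, writes each codeword as the generator matrix times an integer index vector, and differentiates the distortion with the indices held fixed. It permits overloading, for which they note that a tractable analysis is missing. It is thus not known how much the objective being differentiated can be reduced. Two effects compete. Skewing an orthogonal basis makes the cells rounder \cite{aa}, but it also spreads the indices, which then overload more often or cost more bits.

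Earlier converses do not decide between these effects. The sphere bound \cite{zador} and its recent refinement by facet counts \cite{liu} are expressed through the cell volume, and leave room for the space-filling gain. A single dual lattice vector bounds the error in one direction \cite{milman}, but this accounts for only one coordinate. The optimality theorems of transform coding \cite{hs,gzv}, and the bounds for two-layer autoencoders \cite{skhm}, assume that the encoder applies a linear map and then quantizes each coordinate. Such encoders have box-like cells, and learned transforms followed by rounding are indeed observed not to beat scalar quantization of white Gaussian inputs \cite{lei}. A nearest-point search is not of this form.

We show that, for white inputs, the spreading of the indices cancels the whole gain. The reason is a sharp lower bound on the second moment of an arbitrary lattice (Theorem~\ref{thm:main}), which to our knowledge is new. It extends to products of arbitrary periodic scalar codebooks with arbitrary code lengths (Theorem~\ref{thm:general}). We use it to solve two generator design problems exactly, one without overloading and one with an arbitrary encoder (Theorems~\ref{thm:box} and~\ref{thm:power}). We then find the asymptotic global minimum of the overloaded loss for the spherically truncated cubic index set (Theorem~\ref{thm:ball}). Last, for Gaussian inputs with separately entropy-coded indices, we prove that learning the matrix improves on transform coding at high rate exactly when the input is colored (Theorem~\ref{thm:entropy}).

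The proof removes one coordinate at a time. Each step reduces to minimizing a parabola plus two independent stationary functions on the line. We treat this problem with the convex hull construction and energy balance of Burgers' equation, which go back to Hopf \cite{hopf}. The additivity that holds when no shocks form is known in physics as dimensional reduction \cite{ps}. What we add is the reduction to one dimension, where the correction due to shocks has a definite sign.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} evaluates the bound on classical lattices, and Section~\ref{sec:conclusions} concludes. All proofs are in the Appendix.

Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $I$ is the identity matrix. A random vector is \emph{white} if its second moment matrix is a multiple of $I$. Rates are in bits per sample.

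\section{System Model and Preliminaries}\label{sec:model}
We recall dithered lattice quantization in Subsection~\ref{ssec:lattice} and formulate the learning problem in Subsection~\ref{ssec:learning}.

\subsection{Lattice Coding}\label{ssec:lattice}
An invertible matrix $G\in\R^{L\times L}$ generates the lattice $G\Z^L$. Its second moment is
\begin{equation}
\cE(G)\triangleq\int_{[0,1)^L}\min_{\vl\in\Z^L}\|G(\vz-\vl)\|^2\,d\vz ,
\end{equation}
which is the mean squared norm over the Voronoi cell.

\begin{definition}[Subtractive dithered quantization, SDQ]
Let $\vd$ be uniform on the Voronoi cell and independent of the input $\vx$. The encoder sends the index vector $\vl\in\Z^L$ that minimizes $\|\vx+\vd-G\vl\|$. The decoder outputs $\hat{\vx}=G\vl-\vd$.
\end{definition}

For every input, the error of SDQ is uniform on the Voronoi cell \cite{zamir}. It has mean zero and mean squared norm $\cE(G)$. The FL convergence bound of \cite[Thm.~III.2]{olala} depends on the users' lattices only through these second moments.

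\begin{definition}[Layer spacings]
Let $\vu_i^T$ be the $i$th row of $G^{-1}$. The $i$th layer spacing of $G$ is $\Delta_i\triangleq1/\|\vu_i\|$.
\end{definition}

The lattice points with a given value of $l_i$ lie in a hyperplane, and consecutive hyperplanes are $\Delta_i$ apart. Equivalently, $\Delta_i$ is the distance from the $i$th column of $G$ to the span of the other columns. Since $l_i$ approximates $\vu_i^T\vx$, for a white input the spread of $l_i$ is governed by $1/\Delta_i$.

\subsection{Generator Matrix Learning}\label{ssec:learning}
A fixed-rate quantizer restricts $\vl$ to a finite set $\cI\subset\Z^L$, and has rate $R=\frac1L\log_2|\cI|$. It is \emph{overloaded} when the unrestricted minimizer lies outside $\cI$. Its distortion, overloading included, is
\begin{equation}\label{eq:loss}
D(G,\cI)\triangleq\E\Big[\min_{\vl\in\cI}\|\vx+\vd-G\vl\|^2\Big].
\end{equation}
In \cite{olala}, $\cI$ indexes the points of the current lattice inside a sphere. The stop-gradient rule used there differentiates the codewords $G\vl$ with $\cI$ held fixed. We study the global minimum over $G$ when the index set, or a budget for each index, is prescribed.

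\section{Limits of Lattice Learning}\label{sec:results}
Subsection~\ref{ssec:bound} presents the main inequality. Subsections~\ref{ssec:zero}--\ref{ssec:entropy} apply it to quantizers without overloading, with overloading, and with entropy coding. Subsection~\ref{ssec:discussion} discusses its scope.

\subsection{Distortion Bound}\label{ssec:bound}
A scalar quantizer with steps $\Delta_1,\dots,\Delta_L$ has distortion $\frac1{12}\sum_i\Delta_i^2$. No lattice with the same layer spacings does better.

\begin{theorem}[Sharp distortion bound]\label{thm:main}
For every $L$ and every invertible $G\in\R^{L\times L}$,
\begin{equation}\label{eq:main}
\cE(G)\ \ge\ \frac1{12}\sum_{i=1}^L\Delta_i^2 .
\end{equation}
Equality holds if and only if the columns of $G$ are orthogonal.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The component of the error along $\vu_i$ has second moment at least $\Delta_i^2/12$, since it is uniform modulo $\Delta_i$. The content of \eqref{eq:main} is that these $L$ bounds add up, although the directions $\vu_i$ are not orthogonal. By comparison, the sphere bound and Hadamard's inequality give $\cE(G)\ge\frac{L}{2\pi e}(\prod_i\Delta_i^2)^{1/L}$. Theorem~\ref{thm:main} replaces the geometric mean by the arithmetic mean, and $1/(2\pi e)$ by $1/12$. The ratio of these constants is the entire space-filling gain. In the opposite direction, nearest-plane rounding \cite{babai} bounds $\cE(G)$ from above by the same sum, with the Gram--Schmidt lengths in place of the $\Delta_i$.

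Applying \eqref{eq:main} to $G=A^{-1/2}$ gives a form that we use repeatedly. If $A$ is positive definite and the random vector $\vv$ is uniform modulo $\Z^L$, then
\begin{equation}\label{eq:lift}
\E\big[\vv^TA^{-1}\vv\big]\ \ge\ \frac1{12}\sum_{i=1}^L\frac1{A_{ii}} .
\end{equation}

The bound does not need equally spaced levels. Call $f:\R\to\R\cup\{+\infty\}$ a \emph{scalar cost} if it is periodic, bounded below, and finite somewhere. The points where $f$ is finite are the permitted levels, and its values there may be code lengths.

\begin{theorem}[Decoupling]\label{thm:general}
Let $A$ be positive definite and let $f_1,\dots,f_L$ be scalar costs. Let $z_1,\dots,z_L$ be independent, with $z_i$ uniform over a period of $f_i$. Then
\begin{multline}\label{eq:general}
\E\inf_{\vy\in\R^L}\Big\{(\vy-\vz)^TA^{-1}(\vy-\vz)+\sum_if_i(y_i)\Big\}\\
\ge\sum_i\E\inf_{t\in\R}\Big\{\frac{(t-z_i)^2}{A_{ii}}+f_i(t)\Big\}.
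\end{multline}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:general}.
\end{IEEEproof}

\subsection{Quantizers Without Overloading}\label{ssec:zero}
The convergence analysis in \cite{olala} assumes that overloading never occurs. If each index is stored in a field of its own, the best generator under this assumption can be found exactly.

\begin{theorem}[Prescribed index ranges]\label{thm:box}
Fix $\rho>0$ and positive integers $k_1,\dots,k_L$. Consider all $G$ such that, for every $\|\vx\|\le\rho$, the SDQ indices satisfy $|l_i|\le k_i$ almost surely for all $i$. Over these matrices,
\begin{equation}
\min_G\cE(G)=\frac{\rho^2}{12}\sum_{i=1}^L\frac1{k_i^2}.
\end{equation}
The minimizers are exactly the matrices with orthogonal columns of lengths $\rho/k_i$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:box}.
\end{IEEEproof}

Under this budget, a user who knows only a norm bound on its update minimizes the FL convergence bound by adapting the scale of a scalar quantizer.

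\subsection{Quantizers With Overloading}\label{ssec:over}
We now let the encoder choose $\vl$ in any way. It may clip, shrink its input, or search a truncated codebook. Write $\hat{\vx}=G\vy$, where $\vy\triangleq\vl-G^{-1}\vd$ is the \emph{dithered index} vector.

\begin{theorem}[Prescribed index powers]\label{thm:power}
Let $\vx$ have any distribution with $\E[\vx\vx^T]=I$, and fix $s_1,\dots,s_L>\frac1{12}$. Let $\vd$ be independent of $\vx$ and uniform on a fundamental cell of $G\Z^L$. Over all invertible $G$ and all encoders $\vl=\vl(\vx,\vd)\in\Z^L$ with $\E[y_i^2]\le s_i$ for all $i$,
\begin{equation}\label{eq:power}
\E\|\vx-\hat{\vx}\|^2\ \ge\ \frac1{12}\sum_{i=1}^L\frac1{s_i}.
\end{equation}
Equality is attained by a diagonal $G$, its SDQ dither, and an encoder that scales and rounds each coordinate separately.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:power}.
\end{IEEEproof}

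In particular, a codebook truncated to $\|\vy\|\le r$ has distortion at least $L^2/(12r^2)$, whatever the matrix and the overloading probability. This holds in every dimension and at every rate.

We next turn to the loss \eqref{eq:loss}. Spherical truncation of the cubic lattice gives the index set
\begin{equation}
\cI_s\triangleq\{\vl\in\Z^L:\|\vl\|^2\le Ls\}.
\end{equation}
For Gaussian inputs we can drop all assumptions on the dither. This covers learned dither distributions, an extension suggested in \cite{olala}, as well as quantizers with no dither.

\begin{theorem}[Global minimum of the overloaded loss]\label{thm:ball}
Let $\vx\sim\cN(\boldsymbol0,I)$. There is an absolute constant $C$ such that, for all $L$, all $s\ge16$, all $G\in\R^{L\times L}$, and every $\vd$ independent of $\vx$,
\begin{equation}\label{eq:ball}
D(G,\cI_s)\ \ge\ \Big(1-C\frac{\sqrt{\ln\ln s}}{\ln s}\Big)\frac{L}{12s}.
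\end{equation}
With the SDQ dither and $R=\frac1L\log_2|\cI_s|$,
\begin{equation}\label{eq:gap}
\lim_{s\to\infty}\limsup_{L\to\infty}\Big|\frac{2^{2R}}{L}\inf_GD(G,\cI_s)-\frac{\pi e}{6}\Big|=0,
\end{equation}
and the same limit is reached by $G=(s-\frac12)^{-1/2}I$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ball}.
\end{IEEEproof}

Shannon's bound is $L2^{-2R}$, and spherically truncated good lattices approach it in this regime \cite{zamir}. Thus, from the cubic index set, even exact global optimization of all $L^2$ entries of $G$ recovers a vanishing part of the $1.53$ dB gap.

\subsection{Entropy-Coded Indices}\label{ssec:entropy}
Many learned compressors code each index with its own probability model. We allow a broad class of such schemes. The encoder maps $\vx$ in any way to $L$ discrete real variables $l_1,\dots,l_L$, which need not be integers. The decoder outputs $G\vl+\vb$, with $G\in\R^{L\times L}$. The encoder, $G$ and $\vb$ may all depend on shared randomness $\omega$ independent of $\vx$. For $\vx\sim\cN(\boldsymbol0,\Sigma)$, let $D_\Sigma(R)$ be the infimum of $\frac1L\E\|\vx-G\vl-\vb\|^2$ subject to $\frac1L\sum_iH(l_i\mid\omega)\le R$.

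Classical transform coding belongs to this class. Its distortion at high rate is asymptotic to $\frac{\pi e}6(\det\Sigma)^{1/L}2^{-2R}$ \cite{hs,gp}.

\begin{theorem}[When learning helps]\label{thm:entropy}
Fix $L$ and a positive definite $\Sigma$ with least eigenvalue $\lambda_{\min}$. Then
\begin{align}
\frac{\pi e}6\lambda_{\min}&\le\liminf_{R\to\infty}2^{2R}D_\Sigma(R)\notag\\
&\le\limsup_{R\to\infty}2^{2R}D_\Sigma(R)\le\frac{\pi e}6(\det\Sigma)^{1/L}.\label{eq:entropy}
\end{align}
If $\Sigma$ is a multiple of $I$, all four quantities are equal. Otherwise the last inequality is strict.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:entropy}.
\end{IEEEproof}

The converse is the substantial part. The strict gain for colored inputs combines two known ideas, namely decorrelation by a triangular transform \cite{pl} and the improvement of a product lattice by shearing \cite{aa}. It supports the case made in \cite{olala} for user-specific matrices, since the improving matrix is built from the covariance of the update.

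\subsection{Discussion}\label{ssec:discussion}
Theorems~\ref{thm:box}--\ref{thm:entropy} constrain the indices in a way that does not change with $G$. OLALa also recomputes its index set as the lattice evolves, and codes that set jointly. Our converses do not limit this full procedure, and they do not conflict with the experiments in \cite{olala}. They identify where a gain can come from. In the setting of Theorem~\ref{thm:ball}, it must come from the change of index set, which the stop-gradient does not see.

Theorem~\ref{thm:main} has uses outside FL. Any $L$ independent vectors of the dual lattice form the dual basis of a lattice containing $G\Z^L$, whose second moment is no larger. Hence the successive minima $\lambda_i^*$ of the dual lattice satisfy the sharp transference inequality
\begin{equation}
\cE(G)\ge\frac1{12}\sum_i(\lambda_i^*)^{-2}.
\end{equation}
Also, consider rounding network weights to a randomly shifted unit grid under a quadratic loss with positive definite matrix $M$. By \eqref{eq:lift}, every rounding algorithm has expected loss at least $\frac1{12}\sum_i1/(M^{-1})_{ii}$. The summands are the single-weight costs of \cite{obs}.

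We have not proved the analogous statements for index sets obtained from non-cubic lattices, nor a version of Theorem~\ref{thm:general} in which the coordinates are replaced by blocks.

\section{Numerical Examples}\label{sec:examples}
Table~\ref{tab:lattices} evaluates the bound from the exact second moments in \cite{cs}. Each lattice is given its most favorable basis, whose dual consists of shortest dual vectors. At equal density these lattices beat the cubic one. At equal layer spacings the order is reversed.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Lattice & Gain at equal & $12\cE(G)/\sum_i\Delta_i^2$ & Loss at equal\\
 & density (dB) & & spacings (dB)\\
\midrule
$\Z^L$ & $0$ & $1$ & $0$\\
$A_2$ & $0.17$ & $10/9$ & $0.46$\\
$A_3^*$ & $0.26$ & $19/16$ & $0.75$\\
$D_4$ & $0.37$ & $13/10$ & $1.14$\\
$E_8$ & $0.65$ & $929/540$ & $2.36$\\
\bottomrule
\end{tabular}
\caption{Classical lattices compared with the cubic lattice.}
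\label{tab:lattices}
\end{table}

Near an orthogonal basis the bound is very tight. For two unit vectors with inner product $t\in[0,\frac12]$, integration over the hexagonal cell gives
\begin{equation}
\frac{12\,\cE(G)}{\Delta_1^2+\Delta_2^2}=1+\frac{t^3}{(1+t)(1-t^2)} .
\end{equation}
So rounder cells and wider indices cancel exactly to second order in $t$. The bound also depends on averaging the error. At $t=\frac12$ the squared covering radius is $\frac13$, which is below the value $\frac38$ for the scalar quantizer with the same spacings.

\section{Conclusions}\label{sec:conclusions}
The second moment of a lattice is never below that of the scalar quantizer with the same layer spacings. For white inputs, and under the index budgets and regimes stated above, this leaves generator matrix learning nothing to gain beyond scaling. A space-filling gain requires a jointly coded index set matched to the lattice, or input structure such as a colored covariance.

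\begin{appendix}
Entropies in this appendix are in nats.

\subsection{A One-Dimensional Identity}\label{app:lemma}
For $\phi:\R\to\R\cup\{+\infty\}$ bounded below, put
\[
P\phi(x)\triangleq\inf_s\{(s-x)^2+\phi(s)\}.
\]
Define $\tilde\phi$ by letting $s^2+\tilde\phi(s)$ be the supremum of the affine minorants of $s^2+\phi(s)$. Both operations commute with translations. We have $\inf\phi\le\tilde\phi\le\phi$. We also have $P\tilde\phi=P\phi$, because $s^2+\phi$ and $s^2+\tilde\phi$ have the same affine minorants.

If $\phi$ is bounded, so is $\tilde\phi$. The same holds for a scalar cost of period $T$, since interpolating between the translates of a point $s_0$ gives $\tilde\phi\le\phi(s_0)+T^2/4$. If $|\tilde\phi|\le K$, comparing the slope of $s^2+\tilde\phi$ with its chords of length one shows that $\tilde\phi$ is $(2K+1)$-Lipschitz.

\begin{lemma}\label{lem:burgers}
Let $\phi$ be bounded and Lipschitz, and let $\delta=\phi-\tilde\phi$. For all $T>0$,
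\begin{equation}\label{eq:burgers}
\int_0^TP\phi\,dx=\int_0^T\Big(\phi-\frac{\phi'^2}4+\frac{\delta'^2}4\Big)ds+O(1),
\end{equation}
where the constant depends only on the bounds for $\phi$ and $\phi'$.
\end{lemma}
\begin{IEEEproof}
First suppose that $\phi$ is smooth and $s^2+\phi$ is convex, so that $\delta=0$. The map $x(s)=s+\phi'(s)/2$ is nondecreasing and stays within $O(1)$ of $s$. The point $s$ attains the infimum defining $P\phi(x(s))$, so $P\phi(x(s))=\phi+\phi'^2/4$. Change variables and use
\begin{multline*}
\Big(\phi+\frac{\phi'^2}4\Big)\Big(1+\frac{\phi''}2\Big)\\
=\phi-\frac{\phi'^2}4+\Big(\frac{\phi\phi'}2+\frac{\phi'^3}{24}\Big)' .
\end{multline*}
The last term contributes $O(1)$, which proves \eqref{eq:burgers} in this case. Smoothness is removed by mollifying $\phi$. This preserves the convexity and the bounds, while the functions converge uniformly and their derivatives converge boundedly almost everywhere.

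For general $\phi$, apply the above to $\tilde\phi$ and use $P\phi=P\tilde\phi$. The integrand on the right of \eqref{eq:burgers} exceeds $\tilde\phi-\tilde\phi'^2/4$ by $\delta-\tilde\phi'\delta'/2$. This vanishes almost everywhere on $\{\delta=0\}$. On each component of the open set $\{\delta>0\}$, the convex envelope $s^2+\tilde\phi$ is affine. There $\tilde\phi''=-2$, so
\[
\delta-\tfrac12\tilde\phi'\delta'=-\tfrac12(\tilde\phi'\delta)' .
\]
Since $\delta$ vanishes at the endpoints, each component inside $[0,T]$ contributes zero. At most two other components meet $[0,T]$, and they contribute $O(1)$.
\end{IEEEproof}

For stationary random functions, write
\[
m(\phi)\triangleq\E\inf_s\{s^2+\phi(s)\},\qquad\langle\xi\rangle\triangleq\E\int_0^1\xi(s)\,ds.
\]
Suppose that $\phi$ and $\phi'$ obey deterministic bounds. Taking expectations in \eqref{eq:burgers}, dividing by $T$, and letting $T\to\infty$ gives
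\begin{equation}\label{eq:stationary}
m(\phi)=\big\langle\phi-\tfrac14\phi'^2\big\rangle+\tfrac14\big\langle\delta'^2\big\rangle .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
We use induction on $L$. For $L=1$ the two sides coincide. Let $L\ge2$. Replacing $A$ by $A/A_{11}$ and each $f_i$ by $A_{11}f_i$ multiplies both sides by $A_{11}$, so we may assume
\[
A=\begin{bmatrix}1&\va^T\\ \va&\bar A\end{bmatrix}.
\]
The matrix $S=\bar A-\va\va^T$ is positive definite. A bar over a vector denotes its last $L-1$ coordinates. For $\vv=(s,\bar{\vv})$, the Schur complement identities give
\begin{align}
\vv^TA^{-1}\vv&=s^2+(\bar{\vv}-s\va)^TS^{-1}(\bar{\vv}-s\va),\label{eq:schur1}\\
\min_s\vv^TA^{-1}\vv&=\bar{\vv}^T\bar A^{-1}\bar{\vv}.\label{eq:schur2}
\end{align}
Define
\[
\Gamma(\bar{\vx})=\inf_{\bar{\vy}}\Big\{(\bar{\vy}-\bar{\vx})^TS^{-1}(\bar{\vy}-\bar{\vx})+\sum_{i\ge2}f_i(y_i)\Big\}.
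\]
This function is finite and periodic. It is continuous, being a quadratic plus a finite concave function, and hence it is bounded. Put
\[
f(s)=f_1(z_1+s),\qquad g(s)=\Gamma(\bar{\vz}+s\va).
\]
These random functions are stationary and independent.

By \eqref{eq:schur1} with $\vv=\vy-\vz$, the left side of \eqref{eq:general} equals $m(f+g)$. The first summand on the right equals $m(f)$. By \eqref{eq:schur2}, $m(g)$ is the left side of \eqref{eq:general} for $\bar A$ and $f_2,\dots,f_L$. By induction it therefore suffices to prove
\begin{equation}\label{eq:super}
m(f+g)\ge m(f)+m(g).
\end{equation}

The functions $\tilde f$ and $\tilde g$ are stationary, with deterministic bounds on their values and slopes. Applying \eqref{eq:stationary} to each gives
\[
m(f)=\langle\tilde f-\tfrac14\tilde f'^2\rangle,\qquad m(g)=\langle\tilde g-\tfrac14\tilde g'^2\rangle .
\]
The derivative of a periodic Lipschitz function has mean zero. Averaging over $z_1$ with $\bar{\vz}$ fixed thus gives $\langle\tilde f'\tilde g'\rangle=0$. Now apply \eqref{eq:stationary} to $\phi=\tilde f+\tilde g$, which satisfies $\phi\le f+g$:
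\begin{equation}\label{eq:excess}
m(f+g)\ge m(\phi)=m(f)+m(g)+\tfrac14\langle\delta'^2\rangle .
\end{equation}
This proves \eqref{eq:super}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let every $f_i$ be zero on $\Z$ and $+\infty$ elsewhere. Take $A=(G^TG)^{-1}$, so that $A_{ii}=\Delta_i^{-2}$. Then \eqref{eq:general} is \eqref{eq:main}. Orthogonal columns clearly give equality.

Conversely, suppose that equality holds. Then \eqref{eq:super} is an equality. By \eqref{eq:excess} and stationarity, $\delta$ is almost surely constant. Since $\tilde\phi\ge\inf\phi$, the constant is zero. Hence $s^2+\tilde f+\tilde g$ is almost surely convex.

The function $s^2+\tilde f$ is affine between consecutive points of $\Z-z_1$, so $\tilde g$ is convex on each such interval. For almost every $\bar{\vz}$, this holds for almost every $z_1$. Thus $\tilde g$ is convex on $\R$. Being bounded, it equals a constant $c(\bar{\vz})$, and $m(g)=\E[c(\bar{\vz})]$.

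Let $s_0$ be the point of $\Z-z_1$ nearest to zero. It is uniform on $(-\frac12,\frac12)$. Since $g\ge c(\bar{\vz})$,
\[
\min_{s\in\Z-z_1}\{s^2+g(s)\}\ge s_0^2+c(\bar{\vz}),
\]
with equality only if $g(s_0)=c(\bar{\vz})$. The two sides have expectations $m(f+g)$ and $m(f)+m(g)$, so they agree almost surely. By continuity, $s\mapsto\Gamma(\bar{\vz}+s\va)$ is constant on $(-\frac12,\frac12)$ for every $\bar{\vz}$. But $\Gamma$ vanishes exactly on $\Z^{L-1}$, so taking $\bar{\vz}=\boldsymbol0$ gives $\va=\boldsymbol0$. Any coordinate can be placed first. Hence $A$ is diagonal, and so is $G^TG$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:box}}\label{app:box}
The dither and the SDQ error both have mean zero, so $\E[l_i]=\vu_i^T\vx$ for fixed $\vx$. Taking $\vx=\rho\vu_i/\|\vu_i\|$ gives $\Delta_i\ge\rho/k_i$. Theorem~\ref{thm:main} now gives the lower bound, and shows that equality forces orthogonal columns of lengths $\rho/k_i$. Such a matrix is admissible. Indeed, $l_i$ is then the integer nearest to $\vu_i^T(\vx+\vd)$, whose absolute value is almost surely below $k_i+\frac12$.\hfill$\blacksquare$

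\subsection{Proof of Theorem~\ref{thm:power}}\label{app:power}
Given $\vx$, the vector $\vy$ is uniform modulo $\Z^L$, whatever the encoder does. In particular, $S=\E[\vy\vy^T]$ is positive definite. Put $B=\E[\vy\vx^T]$ and $\vv=\vy-B\vx$. Then $\vv$ is also uniform modulo $\Z^L$, and $\E[\vv\vv^T]=S-BB^T$. The decoder is linear in $\vy$, so its error is at least that of the best linear estimator:
\begin{align*}
\E\|\vx-G\vy\|^2&\ge L-\tr(B^TS^{-1}B)\\
&=\tr\big(S^{-1}(S-BB^T)\big)=\E[\vv^TS^{-1}\vv].
\end{align*}
Applying \eqref{eq:lift} with $A=S$, and using $S_{ii}\le s_i$, gives \eqref{eq:power}.

For equality, let $\alpha_i=(s_i-\frac1{12})^{1/2}$, let $G$ be diagonal with $G_{ii}=\alpha_i/s_i$, and let $l_i$ be the integer nearest to $\alpha_ix_i+d_i/G_{ii}$. Then $y_i-\alpha_ix_i$ is uniform on $[-\frac12,\frac12]$ and independent of $\vx$. Hence $\E[y_i^2]=s_i$, and coordinate $i$ has error $1-\alpha_i^2/s_i=1/(12s_i)$.\hfill$\blacksquare$

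\subsection{Proof of Theorem~\ref{thm:ball}}\label{app:ball}
For a random vector $\vv$, let $\|\vv\|_*=\tr\big[(\E[\vv\vv^T])^{1/2}\big]$. This is the nuclear norm of the map $\va\mapsto\va^T\vv$ from $\R^L$ to the square-integrable random variables, so it obeys the triangle inequality. By Cauchy--Schwarz, for positive definite $A$,
\begin{equation}\label{eq:cs}
\|\vv\|_*^2\le\tr(A)\,\E[\vv^TA^{-1}\vv],
\end{equation}
with equality for $A=(\E[\vv\vv^T])^{1/2}$ when this matrix is invertible. Combining the equality case with \eqref{eq:lift} gives
\begin{equation}\label{eq:nuclear}
\|\vv\|_*\ge L/\sqrt{12}\quad\text{if $\vv$ is uniform modulo $\Z^L$.}
\end{equation}

To prove \eqref{eq:ball}, condition on $\vd$. Let $\vl$ be the selected index and $D$ the conditional distortion. We may assume that $D\le L/(12s)$ and, by enlarging $C$, that $s$ is large. Let $S$ be the covariance matrix of $\vl$, and put
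\begin{gather*}
B=\E[\vl\vx^T],\qquad\vv=\vl-\E[\vl]-B\vx,\\
N=\E[\vv\vv^T]=S-BB^T,\qquad A=S+I.
\end{gather*}
Then $\tr A\le L(s+1)$. With $S^+$ the pseudoinverse, comparison with the best affine estimator gives
\[
D\ge L-\tr(B^TS^+B)\ge\tr(S^+N)\ge\tr(A^{-1}N).
\]
The last step uses $0\preceq N\preceq S$. By \eqref{eq:cs},
\begin{equation}\label{eq:vupper}
\|\vv\|_*^2\le L(s+1)D.
\end{equation}
We show that a small perturbation makes $\vv$ uniform modulo $\Z^L$.

\emph{Few eig values of $BB^T$ are small.} Let $\beta=\ln\ln s$. Let $\Pi$ project onto the eigenspaces of $BB^T$ with eigenvalues below $\beta$, and let $k$ be its rank. Since $\tr(A^{-1}N)\le D$, the inequality $\va^TN\va\le\frac12\va^TA\va$ holds on a subspace of codimension at most $2D$. A unit vector in both this subspace and the range of $\Pi$ satisfies $\va^TA\va\le1+\beta+\frac12\va^TA\va$. Therefore $A$ has at least $k-2D$ eigenvalues not exceeding $2\beta+2$.

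The entropy of $\vl$ equals the differential entropy of $\vl$ plus an independent uniform point of the unit cube. Shannon's bound and the Gaussian maximum entropy bound thus give
\[
\tfrac L2\ln(12s)\le H(\vl)\le\tfrac12\ln\det(2\pi eA).
\]
Let $t_j$ be the eigenvalues of $A/(s+1)$. Their sum is at most $L$, so
\[
\sum_j(t_j-1-\ln t_j)\le L\ln\frac{2\pi e(s+1)}{12s}\le L.
\]
Every summand is nonnegative, and at least $k-2D$ of them exceed $\ln\frac{s+1}{2\beta+2}-1$. Hence $k=O(L/\ln s)$.

\emph{The perturbation.} Let $\vz\sim\cN(\boldsymbol0,\beta\Pi)$ be independent of $\vx$. Then $\|\vz\|_*=k\sqrt\beta$. Modulo $\Z^L$, the vector $\vv+\vz$ equals the Gaussian vector $\vz-B\vx-\E[\vl]$, whose covariance is at least $\beta I$. Its law on the torus is thus an independent shift of a product of wrapped $\cN(0,\beta)$ laws. By its Fourier series, each factor has total variation distance at most
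\[
\sum_{n\ge1}e^{-2\pi^2\beta n^2}\le e^{-2\beta}
\]
from the uniform law. Coupling the coordinates one by one yields, on an extended probability space, a vector $\vz'$ such that $\vv+\vz+\vz'$ is uniform modulo $\Z^L$, $|z_i'|\le1$, and $\Pr(z_i'\ne0)\le e^{-2\beta}$. By \eqref{eq:cs} with the identity matrix, $\|\vz'\|_*\le Le^{-\beta}=L/\ln s$. Now \eqref{eq:nuclear} gives
\[
\|\vv\|_*\ge\frac L{\sqrt{12}}-k\sqrt\beta-\frac L{\ln s}.
\]
Together with \eqref{eq:vupper}, this proves \eqref{eq:ball}.

\emph{Achievability.} Take $G=(s-\frac12)^{-1/2}I$. The unrestricted SDQ indices are i.i.d. Given $x_i$, the index $l_i$ has mean $(s-\frac12)^{1/2}x_i$ and variance at most $\frac14$. Thus $\E[l_i^2]\le s-\frac14$, and the overloading probability tends to zero as $L\to\infty$. Since $\boldsymbol0\in\cI_s$, the error on overloading is at most $\|\vx+\vd\|^2$. By Cauchy--Schwarz this contributes $o(L)$, and so
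\[
D(G,\cI_s)\le\frac{L}{12(s-\frac12)}+o(L).
\]
Finally, placing unit cubes at the points of $\cI_s$ shows that $|\cI_s|$ lies between the volumes of the balls of radii $\sqrt L(\sqrt s\pm\frac12)$. Every limit point of $2^{2R}$ as $L\to\infty$ therefore lies between the values $2\pi e(\sqrt s\pm\frac12)^2$. This proves \eqref{eq:gap}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}
It suffices to prove the lower bound for $\Sigma=I$. Indeed, multiplying the input and the decoder by $\Sigma^{-1/2}$ multiplies the distortion by at most $1/\lambda_{\min}$.

For a scheme without shared randomness and for $\sigma>0$, put $\xi=\sigma^2\E\|\vx-G\vl-\vb\|^2$ and
\[
J=\xi+\sum_iH(l_i)-L\ln\sigma .
\]
We prove that the infimum of $J$ over all schemes satisfies
\begin{equation}\label{eq:lagrange}
\liminf_{\sigma\to\infty}\,\inf J\ge\frac L2\Big(1+\ln\frac{\pi e}3\Big).
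\end{equation}
The bound can then be averaged over $\omega$. Choosing $\sigma^2=\frac3{\pi e}2^{2R}$ gives $\sigma^2D_I(R)\ge\frac12-o(1)$, as required.

Consider a sequence of schemes with $\sigma\to\infty$ and $J$ bounded above. We may pass to subsequences. Constants below may depend on $L$ and on the sequence.

\emph{The matrices do not degenerate.} Let $\Theta=\sum_iH(l_i)-H(\vl)\ge0$. Shannon's bound gives $H(\vl)\ge\frac L2\ln(L\sigma^2/\xi)$. Hence
\[
J\ge\xi-\tfrac L2\ln(\xi/L)+\Theta,
\]
and both $\xi$ and $\Theta$ are bounded. A singular $G$ has distortion at least one, so $G$ is eventually invertible. Put
\[
z_i=\sigma\Delta_i\vu_i^T\vx,\qquad y_i=\sigma\Delta_i(l_i+\vu_i^T\vb).
\]
Then $\vz\sim\cN(\boldsymbol0,\sigma^2A)$, where $A$ has unit diagonal, and
\[
\xi=\E\big[(\vy-\vz)^TA^{-1}(\vy-\vz)\big].
\]
Since $A\preceq LI$, we have $\E\|\vy-\vz\|^2=O(1)$.

Pass to a subsequence with $A\to A_\infty$. The law of $\vy/\sigma$ tends weakly to $\cN(\boldsymbol0,A_\infty)$, and the product of its marginals tends to $\cN(\boldsymbol0,I)$. The relative entropy between these two laws is $\Theta$. By lower semicontinuity, the relative entropy between their limits is finite. Hence $A_\infty$ is invertible.

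\emph{Localization.} Fix an integer $T\ge2$. Partition the $i$th axis into intervals of length $T$, labeled by $j_i(t)=\lfloor(t-\tau_i)/T\rfloor$. Averaging over the offset $\tau_i$ shows that it can be chosen so that
\begin{equation}\label{eq:labels}
\E|j_i(y_i)-j_i(z_i)|\le\E|y_i-z_i|/T=O(1/T).
\end{equation}
The integer variable in \eqref{eq:labels} therefore has entropy $O(\ln T/T)$. Also, $H(j_i(z_i))\ge\frac12\ln(2\pi e\sigma^2)-\ln T$. For each atom $t$ of $y_i$, put
\[
\ell_i(t)=-\ln\Pr\big(y_i=t\mid j_i(y_i)=j_i(t)\big)\ge0.
\]
The chain rule gives
\begin{multline}\label{eq:chain}
H(l_i)\ge\tfrac12\ln(2\pi e\sigma^2)-\ln T\\
+\E[\ell_i(y_i)]-O(\ln T/T).
\end{multline}

Fix a box $Q$ of the product partition. On its $i$th side, let $f_i$ equal $\ell_i$ at the atoms of $y_i$, and $2\ln T$ at the $T$ integers in that side. Take the smaller value where both apply, and $+\infty$ elsewhere. Extend $f_i$ with period $T$. This is a scalar cost, and $\sum_te^{-f_i(t)}\le1+1/T$ over one period.

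Let $\Phi_Q(\vz)$ be the infimum on the left of \eqref{eq:general} for these costs. The added integers and the bound on $A^{-1}$ ensure that $0\le\Phi_Q\le O(\ln T)$. Let $Q(\vz)$ be the box containing $\vz$. By \eqref{eq:labels}, it also contains $\vy$ except with probability $O(1/T)$. Consequently,
\begin{equation}\label{eq:local}
\xi+\sum_i\E[\ell_i(y_i)]\ge\E[\Phi_{Q(\vz)}(\vz)]-O(\ln T/T).
\end{equation}

\emph{Decoupling.} By Theorem~\ref{thm:general}, the uniform average of $\Phi_Q$ over $Q$ is at least the sum of $L$ scalar averages with $A_{ii}=1$. We bound each as in \cite{gp}. Working modulo $T$, let $a_t$ be the measure of the inputs assigned to level $t$, so that $\sum_ta_t=T$. Their integrated squared error is at least $a_t^3/12$. By Gibbs' inequality, the scalar average is at least
\begin{multline*}
\sum_t\frac{a_t}T\Big(\frac{a_t^2}{12}+\ln\frac T{a_t}\Big)-\ln\Big(1+\frac1T\Big)\\
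\ge\ln T+\frac{1-\ln6}2-\frac1T ,
\end{multline*}
since $a^2/12-\ln a$ is minimized at $a^2=6$.

Because $A_\infty$ is invertible and $T/\sigma\to0$, the law of $\vz$ is within $o(1)$ in total variation of a mixture of uniform laws on the boxes. The functions $\Phi_Q$ are uniformly bounded for fixed $T$. Combining this with \eqref{eq:chain} and \eqref{eq:local} gives
\[
J\ge\frac L2\big(\ln(2\pi e)+1-\ln6\big)-O(\ln T/T)-o(1).
\]
Letting $\sigma\to\infty$ and then $T\to\infty$ proves \eqref{eq:lagrange}.

\emph{Achievability.} Let $|\det G|=1$, and suppose that $\vu_i^T\Sigma\vu_j=0$ for $i\ne j$. Then $\prod_i\vu_i^T\Sigma\vu_i=\det\Sigma$. SDQ with generator $\epsilon G$ has distortion $\epsilon^2\cE(G)$, and $l_i$ differs from $\vu_i^T\vx/\epsilon$ by a bounded amount. Using $H(l_i)\le\frac12\ln\big(2\pi e(\mathrm{Var}(l_i)+\frac1{12})\big)$ and letting $\epsilon\to0$, we obtain
\[
\limsup_{R\to\infty}2^{2R}D_\Sigma(R)\le2\pi e\,\frac{\cE(G)}L(\det\Sigma)^{1/L}.
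\]
An orthonormal eigenbasis of $\Sigma$ has $\cE(G)=L/12$. This gives the last inequality in \eqref{eq:entropy}.

Suppose now that $\Sigma$ has two distinct eigenvalues. Rotate the corresponding two eigenvectors in their plane by a small nonzero angle, obtaining an orthonormal basis $\vo_1,\dots,\vo_L$. Then
\[
\tau=\frac{\vo_1^T\Sigma\vo_2}{\vo_2^T\Sigma\vo_2}
\]
satisfies $0<|\tau|<1$. Let $G$ have columns $\vo_1,\ \tau\vo_1+\vo_2,\ \vo_3,\dots,\vo_L$. Then $|\det G|=1$, $\vu_1=\vo_1-\tau\vo_2$, and $\vu_i=\vo_i$ for $i\ge2$. So the conditions above hold.

In the basis $\{\vo_i\}$, the matrix $G$ is triangular with unit diagonal. Hence the centered unit cube is a fundamental cell, with second moment $L/12$. A point of this cube whose first two coordinates are near $(\frac12\,\mathrm{sign}\,\tau,\frac12)$ is strictly closer to $\tau\vo_1+\vo_2$ than to the origin. Thus $\cE(G)<L/12$, and the inequality is strict.\hfill$\blacksquare$
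\end{appendix}

\end{document}
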